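# Curriculum Reinforcement Learning using Branched Transport: Minimax Sample Complexity and the Price of Geodesics

Claude

*Autonomous unpublished manuscript*

## Abstract

Curriculum Reinforcement Learning (CRL) reaches a difficult target task distribution through intermediate tasks. Methods based on optimal transport place these tasks on a Wasserstein geodesic, but their guarantees do not say how many samples this takes or whether another curriculum is better. We determine the minimax sample complexity of CRL, up to logarithmic factors in budget and error, in environments composed of a network of subtasks. Each subtask may come from an arbitrary class of MDPs, provided that it is equally hard in its two directions. The answer is a *branched* transport cost, whose concave cost function is the Legendre transform of the subtasks' learning curves. The lower bound holds for every adaptive curriculum and every learner, and the upper bound is attained by a curriculum fixed before training. When the tasks share a goal, the loss is a single logarithm, which is necessary. Geodesic curricula can need $\Omega(\sqrt n)$ times the optimal number of samples on a network with $n$ vertices. Without the symmetry condition, adaptive curricula can beat all fixed plans by a polynomial factor.

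## 1 Introduction

A curriculum decides which tasks an agent practices on its way to a target. Huang et al. [1] proposed making this decision by optimal transport. Their algorithm, GRADIENT, trains along the Wasserstein geodesic from an easy task distribution to the target. For contexts that set the initial state, they bound the return lost between consecutive stages. They leave open a rigorous account, in transport terms, of the sample complexity of a curriculum.

Consider a maze whose target start positions lie on a circle around the goal. The geodesic is an expanding ring, so the agent practices along every radius. A teacher could instead teach one radius and then the circle. The resulting routes are somewhat longer, but far fewer skills are needed. Wasserstein distance charges a skill once for every task that uses it, whereas the agent learns it only once.

Sharing is not free, because a skill used by many tasks must be learned more accurately. The cost of a skill is therefore a concave function of the task mass that depends on it. Transport with such costs is called branched transport.

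This reasoning gives a curriculum. The harder question is whether anything beats it. An adaptive teacher can try many skills, abandon those that go badly, and choose routes after seeing the data. We prove that these options gain only logarithmic factors.

Our contributions are the following.

1. We characterize the minimax time-to-threshold by a branched transport problem. The result holds for every symmetric task network, every distribution of start–goal pairs, and arbitrary model classes for the subtasks (Theorem 4.1).
2. For a common goal, we give a polynomial-time curriculum that attains the bound. If all subtasks have the same learning curve, one curriculum is nearly optimal at high accuracy whatever that curve is (Corollary 4.1.1).
3. We show that geodesic curricula can lose a polynomial factor under any pacing and any learner, and we find a critical dimension on grids. We also show that the logarithm and the symmetry condition are both necessary (Section 5).

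## 2 Related Work

**CRL using optimal transport.** GRADIENT [1] and CURROT [2] move a task distribution in Wasserstein space. The first fixes its path in advance and the second adapts it to the agent. Geodesics also minimize an error bound for gradual domain adaptation [3] and a thermodynamic approximation to the cost of adaptation [4]. These works do not prove sample complexity lower bounds over all curricula.

**Provable benefits of curricula.** Li et al. [5] prove polynomial bounds for policy gradient along a given sequence of close tasks. Xu and Tewari [6] study minimax rates for choosing among supervised source tasks. Recent work treats adaptive prompt selection [7] and training times for tasks built from shared primitives [8]. Tirinzoni et al. [9] relate exploration in deterministic MDPs to a minimum flow. In our problem the teacher must choose both which subtasks to learn and how accurately to learn each one.

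**Compositional RL.** Our model is essentially the high-level model of Neary et al. [10], in which each subtask either reaches its exit or fails. Training outward from the goal comes from skill chaining [11] and reverse curricula [12]. Zentner et al. [13] use a minimum spanning tree of transfer costs as a curriculum. To our knowledge, the minimax sample complexity of this model was not previously known.

**Branched transport and direct sums.** Branched transport is due to Gilbert [14] and Xia [15]. On graphs it is known as buy-at-bulk network design, and our routing constructions use tools from that area. The random matching is from [16], and its use for unknown costs is from [17]. For general start–goal pairs we use scale-dependent metrics as in [18], chains of packing centers as in [19], and greedy spanners [20]. We claim no new approximation ratio; see [19] for the current one. What we need is to compare these routings with a quantity that every *learner* must pay. For this we use algorithms that may abort, following the direct sum theorems of [21, 22]. There every subproblem must be solved, whereas here the algorithm chooses which ones to solve.

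## 3 Preliminary

### 3.1 Contextual Markov Decision Process

A **task network** is a finite directed multigraph $(\mathcal X,E)$ whose vertices are called waypoints. Each arc $e=(x,y)$ is a **room**: a finite-horizon MDP with countably many states and finitely many actions. A room is entered at $x$ and ends either at $y$ or in failure. One run through a room is an **attempt**.

The transition kernel $\theta_e$ of room $e$ is unknown. It lies in a known nonempty class $\Theta_e$, about which we assume nothing else. We write $\ell_{\theta_e}(\pi)$ for the failure probability of a room policy $\pi$. An environment is any $\theta\in\prod_e\Theta_e$.

A context is a pair $c=(s,t)$ of waypoints. The agent starts at $s$ and repeatedly chooses a room leaving its current waypoint. It earns reward 1 if it reaches $t$ before any failure. Thus $V^\pi_\theta(\nu)$ is the success probability under the target context distribution $\nu$. A discount can be modeled as a chance of failure at each step. When all tasks have the same goal $g$, the context is the initial state, as in the analysis of [1], and the source distribution is $\delta_g$.

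We include, in both directions between every two waypoints, a **void** arc whose room always fails. Void arcs cannot help the agent. Routing a task through one means giving up on that task.

### 3.2 Optimal Transport and Branched Transport

A **routing** of $\nu$ assigns each task $(s,t)$ a distribution over finitely many walks from $s$ to $t$. The **load** $m_e$ is the expected number of traversals of $e$ by a task drawn from $\nu$.

For a common goal, minimizing a linear cost $\sum_e w_em_e$ over routings gives the 1-Wasserstein distance from the start distribution to $\delta_g$. Branched transport minimizes $\sum_e f_e(m_e)$ for concave nondecreasing $f_e$ with $f_e(0)=0$. Such functions are subadditive, so routes gain by merging.

## 4 Curriculum Reinforcement Learning using Branched Transport

Section 4.1 defines the sample complexity, and Section 4.2 derives a transport cost from learning curves. Section 4.3 gives the curriculum and Section 4.4 states its optimality.

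### 4.1 Problem Formulation

A **learner** repeatedly selects any room, makes an attempt, and observes the trajectory. It may randomize and use all past data. After at most some finite number of attempts, it outputs a policy, which may depend on the context and on history. This covers any RL algorithm combined with any curriculum. The **minimax time-to-threshold** is

$$
N^\star(\varepsilon)=\inf\Big\{\sup_\theta\mathbb E_\theta[\#\text{attempts}]\;:\;\sup_\theta\mathbb E_\theta\big[1-V^{\hat\pi}_\theta(\nu)\big]<\varepsilon\Big\},
$$

where the infimum is over learners.

The **learning curve** $r_e(n)$ is defined for real $n\ge0$ by the same protocol in room $e$ alone. It is the infimum of $\sup_{\theta_e}\mathbb E[\ell_{\theta_e}(\hat\pi)]$ over learners that make at most $n$ attempts in expectation under every $\theta_e$.

A **plan** is a routing together with budgets $n_e\ge0$, all fixed before training. Its **cost** is $\sum_en_e$ and its **risk** is $\sum_em_er_e(n_e)$. Let

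$$
N_{\rm br}(\varepsilon)=\inf\{\text{cost of a plan with risk}<\varepsilon\}.
$$

This quantity depends on the model classes only through their learning curves.

### 4.2 Contextual Distance Metrics

Let $\lambda>0$ be the price of error, measured in attempts.

**Definition 4.1 (Branched cost).** Define

$$
\varphi_e(u)=\inf_{n\ge0}\{n+u\,r_e(n)\},\qquad \mathcal B_\lambda(\nu)=\inf_{\text{routings}}\sum_e\varphi_e(\lambda m_e).
$$

The **distance at mass $\tau$**, written $d_\tau$, is the shortest-path distance with arc weights $\varphi_e(\lambda\tau)$.

Each $\varphi_e$ is concave and nondecreasing, with $0\le\varphi_e(u)\le u$. Void arcs have $\varphi_e(u)=u$. Optimizing the budgets separately gives

$$
\inf_{\text{plans}}\{\text{cost}+\lambda\cdot\text{risk}\}=\mathcal B_\lambda(\nu).\tag{1}
$$

The learning curve therefore selects the transport problem.

| Learning curve | Cost of load $m$ | Transport problem |
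|---|---|---|
| constant | linear in $m$ | Wasserstein |
| $\asymp(1+n)^{-\beta}$ | $\asymp(\lambda m)^{1/(1+\beta)}$ for $\lambda m\ge1$ | Gilbert–Xia |
| zero after a finite budget | bounded as $\lambda\to\infty$ | Steiner network |

### 4.3 Algorithms

Suppose that the tasks share a goal $g$, and represent the target by at most $K$ particles of mass $1/K$. Put $L=\lfloor\log_2K\rfloor+1$ and $\tau_j=2^j/K$.

> **Algorithm 1: Branched curriculum**
>
> 1. For $j=0,\dots,L-1$:
>    - Partition the current particles, each of mass $\tau_j$, into pairs and singletons at minimum total cost. A pair pays the $d_{\tau_j}$-distance between its members. A singleton pays its $d_{\tau_j}$-distance to $g$.
>    - Send each singleton to $g$ along a shortest path and remove it.
>    - In each pair, choose one member by a fair coin. Move it to the other along a shortest path, and merge the two.
> 2. Let $m_e$ be the resulting loads. Choose $n_e$ to minimize $n+\lambda m_er_e(n)$, up to an arbitrarily small tolerance.
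> 3. Reroute the tasks along a shortest-path tree toward $g$ for the lengths $r_e(n_e)$.
> 4. At stage $k=1,2,\dots$, train the rooms at depth $k$ in this tree with budgets $n_e$.

At most one particle enters the last round of step 1, so all mass reaches $g$. Each round is a minimum-weight matching problem. The plan is therefore computable in polynomial time, given the functions $\varphi_e$ and the budgets in step 2. Step 3 cannot increase the risk. In step 4, each new task is one room away from a task already learned.

### 4.4 Theoretical Analysis

A plan never revises its routes or budgets in response to data. This raises the main question:

*How much faster can the best adaptive curriculum be than the best plan?*

**Assumption 4.1 (Symmetry).** For every arc from $x$ to $y$ there is an arc from $y$ to $x$ with the same learning curve.

This assumption makes each $d_\tau$ a pseudometric. Learning curves may otherwise vary arbitrarily across the network.

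**Theorem 4.1.** *Let Assumption 4.1 hold and let $\varepsilon>0$. Let $K\ge1$ be any integer such that rounding each $\nu(c)$ down to a multiple of $1/K$ removes total mass at most $\varepsilon$. Put $L=\lfloor\log_2K\rfloor+1$. Then*

$$
\frac1\Lambda\,N_{\rm br}(\Lambda\varepsilon)\;\le\;N^\star(\varepsilon)\;\le\;N_{\rm br}(\varepsilon).
$$

*Here $\Lambda=12L$ if the target tasks share a goal or share a start. For an arbitrary distribution of start–goal pairs, $\Lambda=O(L^3)$ with an absolute constant.*

One may always take $K=\lceil|\operatorname{supp}\nu|/\varepsilon\rceil$. If $\nu$ consists of equally weighted particles, one may take $K$ to be their number. The proof is in Appendix A, together with that of the following corollary.

**Corollary 4.1.1.** *Suppose in addition that the non-void arcs form a connected graph and share a learning curve $r$, and that $\nu$ consists of $K$ equal particles with a common goal. For each $n>0$ there is a random plan of expected cost at most $n$ that depends only on the graph, $\nu$ and $n$. For every $r$ and every $\varepsilon<1/(10K)$ with $n>12L\,N^\star(\varepsilon)$, its expected risk is at most $12L\varepsilon$.*

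**Remark 4.1.** The factor $\Lambda$ does not depend on the size of the network, the horizons, or the model classes. For a single target task, $\Lambda=12$ and $\mathcal B_\lambda$ is attained by a shortest path in $d_1$. A geodesic is then optimal up to constants. Branching matters when the target contains many tasks.

## 5 Examples

In Sections 5.1 and 5.2, all non-void rooms share a learning curve $r(n)\asymp(1+n)^{-\beta}$ with $\beta>0$. We take $\varepsilon$ below a small constant and the size parameter $R$ above a large constant. All constants may depend on $r$ and on the dimension. The proofs are in Appendix B.

### 5.1 How Much Does a Geodesic Curriculum Lose?

The **wheel** has a hub $g$ and $R$ spokes of $R$ edges each. The outer ends of the spokes are joined in a cycle. The goal is $g$, and target starts are uniform on the cycle.

Call a learner **spread** if the starting waypoint of each attempt is drawn from a distribution that gives every spoke, without the hub, mass at most $1/R$. This distribution may depend on the past. The learner may attempt any room leaving the drawn waypoint, and its final routes are unrestricted.

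The mass condition holds along every $p$-Wasserstein geodesic from $\delta_g$ to the target in the hop metric, for every $p\ge1$. It also holds for every rotation-invariant distribution, which covers linear interpolation and uniform domain randomization.

**Proposition 5.1.** *On the wheel, $N^\star(\varepsilon)\asymp R^{1+1/\beta}\varepsilon^{-1/\beta}$. Every spread learner needs $\Omega(R^{2+1/\beta}\varepsilon^{-1/\beta})$ attempts to reach the same threshold.*

The loss is a factor of order $R\asymp\sqrt{|\mathcal X|}$, however the stages are paced.

### 5.2 How Does the Cost Depend on Dimension?

**Proposition 5.2.** *On the nearest-neighbor torus $\mathbb Z_R^D$, with $R$ a power of two, a fixed goal and uniform starts,*

$$
N^\star(\varepsilon)\asymp R^{\max\{D,\,1+1/\beta\}}\,\varepsilon^{-1/\beta}\qquad\text{whenever }D\ne1+1/\beta.
$$

Below the critical dimension $1+1/\beta$, learning the uniform distribution on all $R^D$ tasks costs only a constant times as much as learning one distant task.

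### 5.3 When Does an Adaptive Teacher Help?

**Proposition 5.3.** *In each case below there are instances with a common goal, a uniform target on arbitrarily many tasks $K$, and a threshold $\varepsilon$, for which $N_{\rm br}(\Lambda\varepsilon)\le\Lambda N^\star(\varepsilon)$ forces:*

*(a) $\Lambda=\Omega(\log K)$, under Assumption 4.1;*

*(b) $\Lambda=\Omega(K^{1/3})$, without Assumption 4.1.*

## 6 Conclusion and Limitation

On symmetric task networks, branched transport determines the sample complexity of CRL up to logarithmic factors. The learning curves determine how strongly routes should merge. Wasserstein distance corresponds to the case in which practice does not improve a skill. In the minimax sense, adapting the curriculum can give a polynomial gain only when transfer is asymmetric.

There are three limitations. First, the network is known and the model class is a product, so data from one room says nothing about another. With shared parameters the upper bound remains valid, but the lower bound may fail. Second, the factor $\Lambda$ affects the threshold as well as the budget, so the lower bound of Theorem 4.1 is informative only for $\varepsilon\le1/\Lambda$. Third, we do not claim that the exponent 3 for general start–goal pairs is optimal.

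## A Proof of Theorem 4.1

Appendix A.1 defines an intermediate quantity and A.2 states four lemmas. Appendix A.3 derives the theorem, and A.4 proves the lemmas and the corollary.

### A.1 Additional notation and definitions

Fix $\lambda,\tau>0$ and put $w_e=\varphi_e(\lambda\tau)$. For $F\subseteq E$, let $d_\tau^F$ be the shortest-path distance in which arcs of $F$ have length zero and the others have length $w_e$. The **rent-or-buy cost** at mass $\tau$ is

$$
\mathrm{RB}_\tau=\min_{F\subseteq E}\Big\{\sum_{e\in F}w_e+\frac1\tau\sum_{(s,t)}\nu(s,t)\,d^F_\tau(s,t)\Big\}.
$$

For a common goal $g$, take a minimizing $F$ and a shortest-path tree $T_\tau$ toward $g$ for $d^F_\tau$. If $m_e$ are the loads of $\nu$ on this tree, then

$$
\sum_{e\in T_\tau}w_e\min\{1,m_e/\tau\}\le\mathrm{RB}_\tau.\tag{2}
$$

Let $\nu_0\le\nu$ be the rounded target. It consists of at most $K$ particles of mass $1/K$. Routings and $\mathcal B_\lambda$ are defined for $\nu_0$ by weighting each task by its mass.

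### A.2 Preliminaries: hard priors and rent-or-buy costs

A **$T$-strategy** in one room makes at most $T$ attempts, and then either commits to a policy or aborts. It may randomize.

**Lemma A.1.** *Fix a room $e$, numbers $u,\eta>0$ and an integer $T$. Put $w=\varphi_e(u)$. There is a finitely supported prior on $\Theta_e$ under which every $T$-strategy satisfies*

$$
\mathbb E\big[\#\mathrm{attempts}+u\,\ell_{\theta_e}(\hat\pi)\mathbf 1\{\mathrm{commit}\}\big]\ge\frac w2\,\mathbb P(\mathrm{commit})-\eta.
$$

**Lemma A.2.** *Suppose that, in every environment, a learner makes at most $N$ attempts in expectation and has expected failure probability at most $\varepsilon$. Then $\mathrm{RB}_\tau\le5(N+\lambda\varepsilon)$ for all $\lambda,\tau>0$.*

In the next two lemmas, Assumption 4.1 holds and $U>0$ satisfies $\mathrm{RB}_{\tau_j}\le U$ for $0\le j<L$.

**Lemma A.3.** *If the tasks share a goal or share a start, then $\mathcal B_\lambda(\nu_0)\le LU$. For a common goal, the routing in step 1 of Algorithm 1 meets this bound in expectation.*

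**Lemma A.4.** *For arbitrary start–goal pairs, $\mathcal B_\lambda(\nu_0)\le480L^3U$.*

### A.3 Proof of Theorem 4.1

**Step 1: executing a plan.** Take a plan with risk below $\varepsilon$. Train each room separately with budget $n_e$, using a learner whose worst-case loss is arbitrarily close to $r_e(n_e)$. Then follow the routing. By a union bound over traversals, the expected failure probability is at most the risk plus an arbitrarily small term. Hence $N^\star(\varepsilon)\le N_{\rm br}(\varepsilon)$.

**Step 2: bounding every mass scale.** Let $N>N^\star(\varepsilon)$ and set $\lambda=N/\varepsilon$. Lemma A.2 gives

$$
\mathrm{RB}_\tau\le10N\quad\text{for every }\tau>0.\tag{3}
$$

**Step 3: assembling a plan.** Let $\Gamma=L$ for a common goal or start, and $\Gamma=480L^3$ otherwise. Lemmas A.3 and A.4 give $\mathcal B_\lambda(\nu_0)\le10\Gamma N$. Sending $\nu-\nu_0$ through void arcs adds at most $\lambda\varepsilon=N$. By (1), some plan has

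$$
\text{cost}+\frac N\varepsilon\,\text{risk}<12\Gamma N.
$$

With $\Lambda=12\Gamma$, its cost is below $\Lambda N$ and its risk is below $\Lambda\varepsilon$. Letting $N\downarrow N^\star(\varepsilon)$ completes the proof. ∎

### A.4 Proof of auxiliary lemmas

**Proof of Lemma A.1.** The claim is trivial for $w=0$. Otherwise, consider the game between strategies and priors with payoff

$$
\mathbb E\big[\#\text{attempts}+(u\ell_{\theta_e}(\hat\pi)-w/2)\mathbf 1\{\text{commit}\}\big].
$$

We use Fan's theorem [24]: if $X$ is compact and convex, $Y$ is convex, and $f$ is continuous and convex in $x$ and concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.

A deterministic strategy, including its output policy, assigns one of finitely many moves to each of countably many histories. These strategies form a compact metrizable product space. For each $\theta_e$ the payoff is continuous on this space, by dominated convergence. Fan's theorem therefore applies to mixed strategies and finitely supported priors.

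If the lemma fails, one mixed strategy has payoff at most $-\eta$ for every $\theta_e$. Let $p=p(\theta_e)$ be its probability of committing. Then

$$
A:=\mathbb E\big[\#\text{attempts}+u\ell_{\theta_e}(\hat\pi)\mathbf 1\{\text{commit}\}\big]\le wp/2-\eta,
$$

so $p\ge2\eta/w$. Repeat this strategy independently until it commits, for at most $k$ rounds. Output any policy if it never commits. For $k$ large enough, uniformly in $\theta_e$, the resulting learner has

$$
\mathbb E\big[\#\text{attempts}+u\ell_{\theta_e}(\hat\pi)\big]\le A/p+u(1-2\eta/w)^k\le(w-\eta)/2.
$$

Thus $n=(w-\eta)/2$ satisfies $u\,r_e(n)\le n$. This gives $\varphi_e(u)\le w-\eta$, a contradiction. ∎

**Proof of Lemma A.2.** Put $u=\lambda\tau$, and let $T$ bound the learner's number of attempts. Draw the $\theta_e$ independently from the priors of Lemma A.1.

The likelihood of a transcript is a product of one factor per room and a factor that does not involve $\theta$. Hence the posterior is always a product, and its factor for $e$ depends only on trajectories observed in $e$. After training, let

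$$
\bar\ell_e=\min_\pi\mathbb E[\ell_{\theta_e}(\pi)\mid\text{data}],\qquad F=\{e:\bar\ell_e\le w_e/(4u)\}.
$$

*Rooms in $F$ cost attempts.* Fix $e$ and define a $T$-strategy as follows. It draws the other rooms from their priors and simulates the learner. It commits to the posterior-optimal policy exactly when $e\in F$. Its loss term in Lemma A.1 is at most $(w_e/4)\mathbb P(e\in F)$. Therefore

$$
\mathbb E[\#\text{attempts in }e]\ge\frac{w_e}4\,\mathbb P(e\in F)-\eta.\tag{4}
$$

*Rooms outside $F$ cause failures.* Condition on the data and on the learner's randomness. Put $\delta_e=w_e/(4u)$ for $e\notin F$ and $\delta_e=0$ for $e\in F$. Run the output policy on a task $(s,t)$.

Since the posterior is a product, the first attempt at $e$ in this episode fails with conditional probability at least $\bar\ell_e\ge\delta_e$. Since $(1-\delta)\exp(\delta)\le1$, the process

$$
\mathbf 1\{\text{no failure so far}\}\cdot\exp\Big(\sum_{\text{distinct }e\text{ attempted so far}}\delta_e\Big)
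$$

is a nonnegative supermartingale starting at 1. On reaching $t$ it is at least $\exp(z)$, where $z=d^F_\tau(s,t)/(4u)$. By the maximal inequality, the success probability is at most $\exp(-z)$. The void arc gives $z\le1/4$, so

$$
\mathbb P(\text{failure on }(s,t)\mid\text{data})\ge z-\frac{z^2}2\ge\frac78\cdot\frac{d_\tau^F(s,t)}{4u}.\tag{5}
$$

Sum (4) over $e$, and add $\lambda$ times the expectation of (5) over the data and over $(s,t)\sim\nu$. This gives $N+\lambda\varepsilon\ge\frac7{32}\mathrm{RB}_\tau-\eta|E|$. Let $\eta\downarrow0$. ∎

**Proof of Lemma A.3.** By symmetry, reversing all walks turns a common start into a common goal. So assume a common goal.

The fair coins preserve the expected mass at each waypoint, and removing singletons only decreases it. At round $j$, the expected number of particles below an arc $e$ of $T_{\tau_j}$ is therefore at most $m_e/\tau_j$.

Process this tree from its leaves. At each vertex other than $g$, pair up the particles present and pass at most one to the parent. Particles at $g$ become singletons. Each arc carries at most one particle, and it does so with probability at most $\min\{1,m_e/\tau_j\}$.

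By symmetry, this partition costs at most the total weight of the arcs used. By (2), its expected cost is at most $U$. The algorithm's partition is no more expensive. Finally, subadditivity bounds $\sum_e\varphi_e(\lambda m_e)$ for the algorithm's routing by the sum of the $L$ partition costs. ∎

**Proof of Lemma A.4.** Write $d_j=d_{\tau_j}$ and let $F_j$ attain $\mathrm{RB}_{\tau_j}$. Concavity gives $d_j\le2d_{j-1}$.

*Grouping the particles.* For the particle $(s_i,t_i)$, put

$$
h_i=2U+\max_{j<L}\;d_j^{F_j}(s_i,t_i)/\tau_j.
$$

Then $\frac1K\sum_ih_i\le(L+2)U$. Number the particles so that $h_1\ge h_2\ge\cdots$, and split them into at most $L$ blocks $2^b\le i<2^{b+1}$. For each block let $M$ be its mass and let $h=h_{2^b}$. Since $\sum_b2^bh_{2^b}\le2\sum_ih_i$,

$$
\sum_{\text{blocks}}Mh\le2(L+2)U.\tag{6}
$$

We route each block separately. Fix one and put $\kappa_j=h\tau_j$.

*Choosing centers.* Call a particle $(s,t)$ **long at level $j$** if $d_j(s,t)>2\kappa_j$. Among the endpoints of these particles, choose a maximal set $Z_j$ with pairwise $d_j$-distances above $4\kappa_j$. Each such endpoint $x$ then has a center $z_j(x)\in Z_j$ within distance $4\kappa_j$. We claim that

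$$
|Z_j|\le U/\kappa_j.\tag{7}
$$

To see this, view each arc as an interval whose length is its level-$j$ weight. Each $z\in Z_j$ is an endpoint of a long particle. That particle has a simple path of length above $2\kappa_j$, of which at most $\kappa_j$ lies outside $F_j$. So the piece of length $2\kappa_j$ next to $z$ contains length at least $\kappa_j$ of $F_j$. By symmetry and separation, the pieces of different centers are disjoint. The total weight of $F_j$ is at most $U$, which proves (7).

Since $h\ge2U$ and $\tau_{L-1}>1/2$, inequality (7) shows that no particle is long at level $L-1$.

*Routing through centers.* Let $k$ be the first level at which $(s,t)$ is not long. If $k=0$, use a $d_0$-shortest path. Otherwise visit

$$
s,\ z_0(s),\dots,z_{k-1}(s),\ z_{k-1}(t),\dots,z_0(t),\ t.
$$

Use $d_0$-shortest paths for the first and last hops. In either case these level-0 paths cost at most $8\kappa_0$ per particle, and hence at most $8Mh$ for the block.

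Assign hops between $z_{j-1}(x)$ and $z_j(x)$ to level $j$, and assign the middle hop to level $k$. A particle has at most two hops at each level $j\ge1$. Since $d_j(x,z_{j-1}(x))\le8\kappa_{j-1}=4\kappa_j$, each such hop joins two points of $Z_{j-1}\cup Z_j$ at $d_j$-distance at most $10\kappa_j$.

*Sharing the hops.* Join all pairs of points of $Z_{j-1}\cup Z_j$ at $d_j$-distance at most $10\kappa_j$. The resulting graph has $v\le\min\{2K,3U/\kappa_j\}$ vertices. Take a maximal subgraph with no cycle of length at most $2L+2$.

This subgraph has at most $2v$ edges. Otherwise it would contain a subgraph of minimum degree at least three, in which a search to depth $L+1$ would find more than $2^{L+1}>2K$ distinct vertices. By maximality, each hop can be replaced by at most $2L+1\le3L$ retained edges.

Realize each retained edge, in each direction, by a $d_j$-shortest path. There are at most $12U/\kappa_j$ such paths, and their total load is at most $6LM$. By concavity, a path with load $m$ costs at most $10\kappa_j(1+m/\tau_j)$. Level $j$ therefore costs at most $120U+60LMh$.

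By subadditivity, the whole block costs at most $120LU+60L^2Mh$. Summing over blocks with (6) gives $120L^2(L+3)U\le480L^3U$. ∎

**Proof of Corollary 4.1.1.** Run step 1 of Algorithm 1 with the hop distance of the non-void graph. Let $H_j$ be the expected total number of arcs in the paths of round $j$, and ignore rounds with $H_j=0$. Put $b=n/L$. Each time round $j$ uses an arc, add $b/H_j$ to its budget. This plan does not depend on $r$, and its expected cost is at most $n$.

Put $N=b/12>N^\star(\varepsilon)$ and $\lambda=N/\varepsilon$. A loaded void arc of $T_{\tau_j}$ would contribute at least $\lambda/K>10N$ to (2), contradicting (3). So the argument of Lemma A.3 applies to hop lengths and gives $H_j\,\varphi(\lambda\tau_j)\le10N<b$.

By the definition of $\varphi$ and the monotonicity of $r$, it follows that $r(b/H_j)\le b/(\lambda\tau_jH_j)$. Round $j$ thus contributes expected risk at most $\tau_jH_j\,r(b/H_j)\le12\varepsilon$. ∎

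## B Proofs for Section 5

Put $\alpha=1/(1+\beta)$. For the power-law curves, $\varphi(u)\asymp\min\{u,u^\alpha\}$. We use two consequences.

**(U)** If a routing without void arcs has $\sum_em_e^\alpha\lesssim S$, then $N^\star(\varepsilon)\lesssim S^{1+1/\beta}\varepsilon^{-1/\beta}$. Indeed, $\lambda=(CS/\varepsilon)^{1/(1-\alpha)}$ with $C$ large gives $\mathcal B_\lambda<\lambda\varepsilon$. By (1), some plan has cost below $\lambda\varepsilon$ and risk below $\varepsilon$.

**(L)** If for some $\tau$ we have $\mathrm{RB}_\tau\gtrsim\min\{\lambda,\lambda^\alpha S\}$ for all $\lambda$, then $N^\star(\varepsilon)\gtrsim S^{1+1/\beta}\varepsilon^{-1/\beta}$. Indeed, (3) reads $\mathrm{RB}_\tau\le10\lambda\varepsilon$ with $N=\lambda\varepsilon$. For small $\varepsilon$ this forces $\lambda^{1-\alpha}\gtrsim S/\varepsilon$.

Also, $\mathrm{RB}_1\ge\sum_{s,t}\nu(s,t)d_1(s,t)$. So (L) holds with $S=R$ on both the wheel and the torus.

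### B.1 Proof of Proposition 5.1

Routing around the cycle and down one spoke uses fewer than $2R$ arcs. Together, (U) and (L) give the rate of $N^\star$.

Next we verify the mass condition for a point $\rho$ on a geodesic. Optimally couple $Y\sim\rho$ to a target start $X$. Then $d(g,Y)+d(Y,X)\ge R$ pointwise, while the $L^p$ norms of the two terms sum to $R$. Equality therefore holds almost surely, so $Y$ is the hub or lies on the spoke of $X$.

Now consider a spread learner. Choose $u$ so that $w=\varphi(u)$ satisfies $w/u=48\varepsilon/R$. Then $w\asymp(R/\varepsilon)^{1/\beta}$. Put $a=w/32\ge1$. Use the product prior and the set $F$ from the proof of Lemma A.2, with $T\ge a$ and $\eta$ small.

Call a room **lucky** if its optimal posterior loss is at most $w/(4u)$ at some time when it has received at most $a$ attempts. Apply Lemma A.1 to strategies that commit at the first such time and otherwise abort after $\lfloor a\rfloor$ attempts. It shows that no strategy makes a room lucky with probability above $4(a+\eta)/w\le1/7$.

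We next use a supermartingale argument in the spirit of [23]. Let $p_e$ be the supremum, over ways of continuing, of the conditional probability that $e$ is or becomes lucky, given its trajectories so far. An attempt changes only one $p_e$, and does not increase it in conditional expectation. Hence $\prod_e(1+p_e)$, taken over the $R$ inward arcs of a spoke, is a supermartingale. It follows that

$$
\mathbb P(\text{at least }R/3\text{ of these arcs are lucky})\le(8/7)^R\,2^{-R/3}\le0.91^R.
$$

Suppose that the expected number of attempts is at most $R^2a/144$. With probability at least $7/8$, there are at most $R^2a/18$ attempts. Among the first $\lfloor R^2a/18\rfloor$ attempts, the number on a given spoke is dominated by a binomial variable of mean at most $Ra/18$. By the Chernoff bound, it reaches $Ra/3$ with probability at most $2^{-Ra/3}$.

So for large $R$, with probability at least $1/2$, every spoke has fewer than $R/3$ lucky inward arcs and fewer than $R/3$ inward arcs attempted more than $a$ times. At least $R/3$ inward arcs of every spoke then lie outside $F$.

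A route from the cycle to $g$ uses a void arc or all inward arcs of some spoke. Hence $d^F_\tau(s,g)/(4u)\ge\min\{1/4,4\varepsilon\}=4\varepsilon$. By (5), the expected failure probability is at least $\frac12\cdot\frac78\cdot4\varepsilon>\varepsilon$. ∎

### B.2 Proof of Proposition 5.2

Put the goal at the origin and use the following **dyadic routing**. At level $i$, for $0\le i<\log_2R$, each point whose coordinates are multiples of $2^i$ holds mass $(2^i/R)^D$. It rounds its coordinates down to multiples of $2^{i+1}$, using at most $D2^i$ arcs. By subadditivity,

$$
\sum_em_e^\alpha\le D\sum_i2^i(R/2^i)^{D(1-\alpha)}\lesssim R^{\max\{1,\,D(1-\alpha)\}},
$$

because $D(1-\alpha)\ne1$. The upper bound follows from (U).

We already have (L) with $S=R$. For $\tau=R^{-D}$, all $R^D-1$ arcs of $T_\tau$ have load at least $\tau$. So (2) gives $\mathrm{RB}_\tau\ge(R^D-1)\varphi(\lambda R^{-D})$, and (L) also holds with $S=R^{D(1-\alpha)}$. ∎

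### B.3 Proof of Proposition 5.3

For a finite set $Q\subset(0,1]$, a **$Q$-room** has an unknown hazard $q\in Q$, which is displayed on entry. There are two actions. One always succeeds, the other fails with probability $q$, and the learner does not know which is which. We claim that

$$
\varphi(u)\ge\tfrac14\min\{1/q,\,uq\}\quad\text{for every }q\in Q.\tag{8}
$$

Couple the two instances with hazard $q$ by using the same learner randomness and the same Bernoulli($q$) variable for each attempt. The runs agree unless one of these variables equals 1. With expected budget $n$, this has probability at most $qn$. The losses of any policy in the two instances sum to $q$, so $r(n)\ge q(1-qn)/2$. Splitting at $n=1/(2q)$ proves (8).

Conversely, one attempt reveals $q$. Alternating the two actions until a failure then identifies the safe one in at most $2/q$ expected attempts. We call this *solving* the room. A large cap on attempts adds an arbitrarily small error, which the strict inequalities below absorb.

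**Part (a).** Use $\mathbb Z_R^2$ with $R=2^J$ large and uniform starts, so that $K=R^2$. Let all lattice arcs be $Q$-rooms with $Q=\{1,\frac12,\dots,R^{-2}\}$, and set $\lambda=R^4$.

*Plans.* By the rerouting in step 3 of Algorithm 1, it suffices to consider tree routings. Their positive loads lie in $[R^{-2},1]$, where (8) gives $\varphi(\lambda m)\ge\sqrt{\lambda m}/8$. A loaded void arc costs $\lambda m\ge R\sqrt{\lambda m}$ and can be replaced by at most $R$ lattice arcs. Hence $\mathcal B_\lambda\ge\frac{R^2}8\inf\sum_e\sqrt{m_e}$, with the infimum over lattice routings.

For each $k\in\{1,2,4,\dots,R/8\}$, tile the torus by blocks of side $4k$. At least $R^2/(32k^2)$ blocks avoid the goal. In each of them, consider the concentric squares of sides $2k,2k+2,\dots,4k-2$. Their outgoing arcs form $k$ disjoint cuts, each with load at least $k^2/R^2$. Thus

$$
\sum_e\min\{k^2/R^2,\,m_e\}\ge k/32.
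$$

Multiply by $R/k$ and sum over $k$. Since $\sum_k\min\{k/R,\,mR/k\}\le4\sqrt m$, we obtain $\sum_e\sqrt{m_e}\ge(J-2)R/128$. Therefore $\mathcal B_\lambda\ge(J-2)R^3/1024$.

*An adaptive learner.* Translate the dyadic routing uniformly at random, and join its endpoint to the goal by at most $R$ arcs. Read all $4R^2$ hazards. Solve room $e$ exactly when $\lambda m_eq_e\ge1/q_e$. Beyond the reading, room $e$ contributes at most $2\min\{1/q_e,\lambda m_eq_e\}$ to expected attempts plus $\lambda$ times the failure probability.

A fixed arc is used by at most $2^{1-i}$ level-$i$ moves in expectation, each of mass $4^i/R^2$. By subadditivity, these moves contribute at most

$$
2\sum_i2^{1-i}\min\{1/q_e,\,4^iR^2q_e\}=4R\sum_i\min\{(2^iRq_e)^{-1},\,2^iRq_e\}\le16R
$$

per arc. The final path contributes at most $2R^3$. The total is below $70R^3$ in every environment.

So $N^\star(\varepsilon)\le70R^3$ for $\varepsilon=70/R$. If $N_{\rm br}(\Lambda\varepsilon)\le\Lambda N^\star(\varepsilon)$, then (1) gives $\mathcal B_\lambda\le140\Lambda R^3$. Hence $\Lambda=\Omega(J)$.

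**Part (b).** Take an integer $p\ge2$ and $K=p^3$ starts, split into $p$ groups of size $p^2$. Put $\sigma=p^5$ and $\lambda=p^5\sigma^2$. Call an arc *sure* if it always succeeds. Besides the void arcs, the network has the following parts.

- For each group $i$ and each of the $K$ starts $x$, there is a chain $(i,x)$ of $p$ rooms, joined in series and then to $g$ by sure arcs. These are $Q$-rooms with $Q=\{1/\sigma,\,1/(p^3\sigma)\}$. Call the smaller hazard *mild*.
- Each start in group $i$ has a sure arc to the beginning of every chain $(i,\cdot)$.
- Each start $x$ has a sure arc to the entrance of every room in the chains $(\cdot,x)$.
- The end of every room in the chains $(i,\cdot)$ has a sure arc to a hub $y_i$. An *exit* room with $Q=\{1/(p^2\sigma)\}$ leads from $y_i$ to $g$.

*Plans.* Consider a tree routing. Suppose an arc carries at least $k$ starts, where $1\le k\le p^2$. By (8), it costs at least $\max\{\sigma/4,\,k\sigma/(4p)\}$ if it is a chain room, and at least $k\sigma/4$ if it is an exit. A void arc costs more than $\sigma/4$ per start.

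Call a start $x$ *private* if its route avoids void arcs and its first chain is of the form $(\cdot,x)$. Distinct private starts enter distinct rooms, so the routing costs at least $\sigma/4$ per private start.

Every other start uses a void arc, its own group's exit, or an entire chain of its own group. So the routing also costs at least $\sigma/4$ per non-private start. Hence $\mathcal B_\lambda\ge K\sigma/8$.

*An adaptive learner.* Read the hazards of all $p^5=\sigma$ chain rooms. If every group has a chain with no mild room, solve one such chain per group and route the group through it. Otherwise some group $i$ has a mild room in every chain. In that case solve exit $i$, and send each start $x$ through a mild room of chain $(i,x)$ to that exit.

In both cases the learner makes at most $3p^2\sigma$ attempts in expectation and fails with probability below $\varepsilon=3/(p^3\sigma)$. If $N_{\rm br}(\Lambda\varepsilon)\le\Lambda N^\star(\varepsilon)$, then (1) gives $\mathcal B_\lambda\le6\Lambda p^2\sigma$. Hence $\Lambda\ge p/48=K^{1/3}/48$. ∎
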